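# Polynomial-Time Cases and Second-Level Hardness of Offer Optimization in Centrally Committed Electricity Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a firm that chooses one multi-part offer for one generating unit, valid for $T$ hours, in a market that is cleared by unit commitment. The market has a single node, non-negative offers, and no minimum-output or ramping limits. Ties are resolved in the firm's favor.

When hours are uncoupled and the firm and its $n$ rivals have equal capacities, Jiang and Sioshansi (2024) find an optimal offer by examining $3^T$ subproblems. We solve the same problem in $O(n^2+T^2\log 2T)$ arithmetic operations, with or without make-whole payments. For uncoupled hours, our algorithm also handles unequal capacities and finitely many scenarios. It is polynomial for a fixed number of distinct capacities, pseudo-polynomial for integer capacities, and polynomial in the smoothed sense for arbitrary capacities.

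When hours are coupled by start-up costs and arbitrary commitment constraints, and capacities and demands are known integers, $O(K_iT^3)$ market clearings (including tie-breaking) suffice, where $K_i$ is the firm's capacity. Finally, with uncoupled hours and arbitrary binary-encoded capacities, the decision problem is $\Sigma_2^p$-complete. This holds for one hour without make-whole payments and for two hours with them.

*Keywords:* OR in energy, bi-level optimization, unit commitment, make-whole payments, computational complexity

## 1. Introduction

In a centrally committed electricity market, generators report an energy price and one or more lump-sum charges. A market operator (MO) uses these reports to decide which units run and how much they produce. Energy is settled at a uniform price. Because that price may not cover the lump-sum charges, many markets add a make-whole payment (O'Neill et al., 2005). A firm that anticipates this process faces a bi-level problem with binary lower-level variables, so the lower level cannot be replaced by the usual optimality conditions.

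Several works address this obstacle. Kozanidis et al. (2013) solve a single-period problem by parametric integer optimization. Kostarelou and Kozanidis (2021) give a heuristic and an exact method for multi-period price offers. Huppmann and Siddiqui (2018) develop a general exact reformulation for binary decisions, and Ye et al. (2020) work from a relaxation of the lower level.

The closest work is that of Jiang and Sioshansi (2024). They assume equal capacities, known rival offers, and no intertemporal costs or constraints. They show that only three output levels matter in each hour, and they obtain an exact algorithm by solving a subproblem for each of the $3^T$ output schedules. They list all three assumptions as directions for further research. We know of no earlier polynomial bound for their problem.

A second literature concerns bi-level pricing in general. Balcan et al. (2020) optimize a two-part tariff in polynomial time when the buyers' valuations are listed explicitly. Our first algorithm shares their idea of searching the plane of fixed and per-unit charges, with hours in place of buyers. In our setting the valuations are implicit in a knapsack-type problem, and the seller receives a price that a rival may set. Grüne et al. (2025) and Sugishita and Carvalho (2026) prove $\Sigma_2^p$-completeness for broad classes of pricing problems with discrete lower levels. Sugishita and Carvalho (2025) prove NP-completeness for a single price and a linear lower level.

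We make three contributions. Each concerns one strategic unit in a single-node market with non-negative offers, no minimum-output or ramping limits, and ties resolved in the firm's favor.

1. **Uncoupled hours (Theorem 1).** We replace the $3^T$ subproblems of Jiang and Sioshansi with $O(n^2+T^2\log 2T)$ arithmetic operations. The algorithm remains exact for unequal capacities and for a finite set of scenarios. Its running time is polynomial for a fixed number of distinct capacities and pseudo-polynomial for integer capacities. For arbitrary capacities and uniformly perturbed fixed-cost offers, its expected running time is polynomial in the problem size and the inverse relative size of the perturbation.

2. **Coupled hours (Theorem 2).** We allow start-up costs and arbitrary commitment constraints for every unit. With known data and integer capacities and demands, an optimal three-part offer is found by clearing the market, including tie-breaking, $O(K_iT^3)$ times.

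3. **Hardness (Theorem 3).** With arbitrary capacities encoded in binary, the uncoupled problem is $\Sigma_2^p$-complete. Unless the polynomial hierarchy collapses, the first two results therefore cannot be made polynomial in the input length for all capacities.

Section 2 states the model and Section 3 describes how the market responds to an offer. Sections 4 and 5 give the two algorithms. Section 6 states the hardness result, which is proved in the appendix. Section 7 works through an example and Section 8 discusses what remains open.

## 2. Model Assumptions and Formulations

### 2.1. Model Notation

The set $\mathcal G$ of units consists of the strategic firm $i$ and its rivals $1,\dots,n$. The hours are $\mathcal T=\{1,\dots,T\}$. The data are as follows.

| Symbol | Meaning |
|---|---|
| $K_j$ | capacity of unit $j\in\mathcal G$ |
| $D_t$ | demand in hour $t$ |
| $v_j,\ f_j$ | energy and hourly fixed-cost offers of rival $j$ |
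| $c^v,\ c^f$ | true variable and hourly fixed costs of firm $i$ |
| $\bar v,\ \bar f$ | caps on firm $i$'s offers |

Rivals are indexed so that $v_1\le\dots\le v_n$. Firm $i$ chooses an energy offer $v$ and a fixed-cost offer $f$, which apply to all hours.

**Assumption 1.** *All units and demand are at one node. Costs, offers, and caps are non-negative. Capacities are positive, and $0<D_t\le\sum_{j\in\mathcal G}K_j$ for all $t$.*

### 2.2. Model of Centrally Committed Design

The MO chooses commitments $u_{j,t}$ and outputs $x_{j,t}$ to solve:

$$\min\ \sum_{t\in\mathcal T}\Big[vx_{i,t}+fu_{i,t}+\sum_{j=1}^n(v_jx_{j,t}+f_ju_{j,t})\Big]\tag{1}$$

$$\text{s.t. }\ \sum_{j\in\mathcal G}x_{j,t}=D_t;\quad\forall t\in\mathcal T\tag{2}$$

$$0\le x_{j,t}\le K_ju_{j,t},\quad u_{j,t}\in\{0,1\};\quad\forall j\in\mathcal G,\ t\in\mathcal T.\tag{3}$$

Let $\eta_t$ be the hour-$t$ energy price. Firm $i$'s profit from energy sales is:

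$$\pi^E=\sum_{t\in\mathcal T}\big[(\eta_t-c^v)x_{i,t}-c^fu_{i,t}\big].\tag{4}$$

If it were paid exactly as it offered, its profit would be:

$$\pi^O=\sum_{t\in\mathcal T}\big[(v-c^v)x_{i,t}+(f-c^f)u_{i,t}\big].\tag{5}$$

We call the summands of (4) and (5) the two *hourly profits*. The make-whole payment is $\max\{0,\pi^O-\pi^E\}$. Thus the firm earns $\pi^E$ without make-whole payments and $\max\{\pi^E,\pi^O\}$ with them.

### 2.3. Additional Assumptions

**Assumption 2.** *The price $\eta_t$ is the highest energy offer among the units with positive output in hour $t$.*

**Assumption 3.** *Among its optimal solutions, the MO selects one that gives firm $i$ the greatest profit.*

**Assumption 4.** *Firm $i$ knows the demands and its rivals' capacities and offers.*

Assumption 4 is relaxed in Section 4.3. Let $\Pi(v,f)$ be the profit that results under Assumption 3. The firm's problem is:

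$$\max\{\Pi(v,f):\ 0\le v\le\bar v,\ 0\le f\le\bar f\}.\tag{6}$$

Jiang and Sioshansi (2024) require all capacities to equal some $K$ and no demand to be a multiple of $K$. Some unit is then partly loaded in every hour, and they let its offer set the price. Lemma 1 shows that Assumption 2 gives the same price. Hence (6) contains both of their centrally committed problems, (12)–(15) and (46)–(47) in their numbering. We resolve ties by Assumption 3 alone and do not need their auxiliary lexicographic rule.

## 3. Properties of Market Clearing

We begin with the familiar merit-order property. Call a solution *basic* if, in each hour, at most one unit produces strictly between zero and its capacity. There are finitely many basic solutions.

**Lemma 1.** *Fix an offer, an hour, and commitments that can serve the demand. All least-cost dispatches have the same price, which equals the energy offer of any partly loaded unit. Among these dispatches, both hourly profits are maximized by the following merit-order dispatch. Load the committed units one at a time in increasing order of energy offer, taking tied rivals in index order. Place firm $i$ before the rivals that tie with it if $v\ge c^v$, and after them otherwise.*

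*Proof.* Let $\eta$ be the least number such that the committed units with offers at most $\eta$ can serve the demand. Moving output from a higher to a lower offer reduces cost. Hence a feasible dispatch has least cost exactly when the committed units with offers below $\eta$ are at capacity and those with offers above $\eta$ produce nothing.

The units that offer $\eta$ share a positive remainder, so the price is $\eta$. Firm $i$'s output can vary only if $v=\eta$, in which case both hourly profits vary as $(v-c^v)x_{i,t}$. The stated order maximizes this term. $\square$

In particular, the selection in Assumption 3 exists and can be taken to be basic.

Next we summarize the rivals. For $y\ge0$, let $C(y)$ be the least as-offered cost at which they can produce $y$ in one hour, with $C(y)=\infty$ if they cannot. If $C(y)$ is finite, let $P(y)$ be the highest price among the rivals-only solutions that attain it. Set $P(0)=0$.

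Write $a_j=v_jK_j+f_j$. For a set $S$ of rivals, write $K(S)=\sum_{j\in S}K_j$ and $a(S)=\sum_{j\in S}a_j$.

**Definition 1.** *A set $S'$ beats $S$ if $K(S')\ge K(S)$ and $a(S')<a(S)$. A set $S\subseteq\{1,\dots,j\}$ is $j$-efficient if no subset of $\{1,\dots,j\}$ beats it. The list $\mathcal L_j$ consists of the distinct pairs $(K(S),a(S))$ of $j$-efficient sets.*

Each list contains $(0,0)$ and has at most one pair for each total capacity. The lists are built by the recursion of Nemhauser and Ullmann (1969). We keep pairs that tie in cost, because firm $i$ need not be indifferent between them.

**Lemma 2.** *The lists $\mathcal L_0,\dots,\mathcal L_n$, sorted by capacity, can be built in $O(\sum_j|\mathcal L_j|)$ operations. For $y>0$:*

$$C(y)=\min\big\{a+f_j+v_j(y-w):\ 1\le j\le n,\ (w,a)\in\mathcal L_{j-1},\ 0<y-w\le K_j\big\}.\tag{7}$$

*If $C(y)$ is finite, then $P(y)$ is the largest $v_j$ among the minimizers.*

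*Proof.* If $S$ is $j$-efficient, then $S\setminus\{j\}$ is $(j-1)$-efficient. Thus $\mathcal L_j$ is contained in the union of $\mathcal L_{j-1}$ and its translate by $(K_j,a_j)$. Every beaten set is beaten by an efficient one, namely a cheapest set with at least its capacity. We therefore obtain $\mathcal L_j$ in linear time by merging the two sorted lists and removing beaten pairs in one scan from the largest capacity downward.

Each term of (7) is the cost of a feasible solution with price $v_j$. Conversely, take any least-cost solution, replace its dispatch by the merit-order dispatch, and switch off idle units. This preserves optimality and the price. If $j$ is the last rival loaded, the other committed rivals form a set $S\subseteq\{1,\dots,j-1\}$ that runs at capacity.

This set is $(j-1)$-efficient. Indeed, since energy offers are non-negative, a set $S'$ that beats $S$ could produce $K(S)$ at a cost of at most $a(S')<a(S)$. Hence the cost and price of the solution appear in (7). $\square$

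We now list the ways in which the MO may use firm $i$.

**Definition 2.** *The set $\mathcal O_t$ of hour-$t$ options contains the following triples $(x,a,p)$:*

- *a partial option $(D_t-w,\ a,\ 0)$ for each $(w,a)\in\mathcal L_n$ with $0<D_t-w<K_i$;*
- *the full option $(K_i,\ C(D_t-K_i),\ P(D_t-K_i))$, if $D_t\ge K_i$.*

Here $x$ is the firm's output and $a$ is the rivals' cost. The set $\mathcal O_t$ is non-empty, and its entries are finite by Assumption 1. Define:

$$\phi_t(v)=\min_{(x,a,p)\in\mathcal O_t}(a+vx),\qquad h_t(v)=C(D_t)-\phi_t(v).$$

If the rivals cannot serve $D_t$, then $h_t\equiv\infty$. Otherwise $h_t$ is continuous, decreasing, and piecewise linear. Taking maxima over the options that attain $\phi_t(v)$, define also:

$$e_t(v)=\max\big[(\max\{v,p\}-c^v)x-c^f\big],\qquad o_t(v)=\max\big[(v-c^v)x-c^f\big].$$

Let $E_t(v,f)$ and $O_t(v,f)$ be the greatest values of the hour-$t$ terms of (4) and (5) over the MO's optimal solutions.

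**Proposition 1.** *The functions $E_t$ and $O_t$ are upper semicontinuous, and:*

$$(E_t,O_t)(v,f)=\begin{cases}\big(e_t(v),\ o_t(v)+f\big),&f<h_t(v);\\[2pt] \big(\max\{0,e_t(v)\},\ \max\{0,o_t(v)+f\}\big),&f=h_t(v);\\[2pt] (0,0),&f>h_t(v).\end{cases}\tag{8}$$

*Proof.* Problem (1)–(3) separates by hour. Consider the following alternatives for hour $t$: leaving firm $i$ off, at cost $C(D_t)$, or using an option, at cost $f+vx+a$. Each alternative of finite cost describes a feasible solution. If the solution for an option is optimal, its price is $\max\{v,p\}$. This follows from the definition of $P$ for the full option and from Lemma 1 for a partial option.

Conversely, take any optimal solution, apply the merit-order dispatch, and switch off idle units. The solution remains optimal and neither hourly profit falls. In particular, if firm $i$ was committed and idle, then optimality forces $f=0$, and switching it off saves the firm $c^f\ge0$. Three cases remain.

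- If firm $i$ is off, the cost is $C(D_t)$ and both profits are zero.
- If it is at capacity, the rivals' cost is $C(D_t-K_i)$ and the price is at most $\max\{v,P(D_t-K_i)\}$. The full option has the same cost and is at least as profitable.
- If it is partly loaded, all committed rivals are at capacity. They form an $n$-efficient set by the replacement argument of Lemma 2, so the solution is a partial option.

Thus $E_t$ and $O_t$ are maxima over the cheapest alternatives. Comparing $f+\phi_t(v)$ with $C(D_t)$ gives (8).

Finally, each of the finitely many alternatives is cheapest on a closed set of offers and has continuous profits there. This gives upper semicontinuity. $\square$

With equal capacities, $\mathcal O_t$ has at most two members. Together with zero output, these are the three output levels of Jiang and Sioshansi (2024).

A make-whole payment depends on the whole horizon, so it might seem to link the tie-breaking decisions of different hours. However, maximizing $\max\{\pi^E,\pi^O\}$ over the MO's optimal solutions amounts to maximizing each term separately and taking the larger result. Those solutions form a product set over the hours. Hence:

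$$\Pi=\begin{cases}\sum_tE_t,&\text{without make-whole payments;}\\[2pt] \max\big\{\sum_tE_t,\ \sum_tO_t\big\},&\text{with make-whole payments.}\end{cases}\tag{9}$$

## 4. Solution Algorithm for Uncoupled Hours

### 4.1. Algorithm

We first reduce the search to $T+1$ curves. Set $h_0\equiv\bar f$ and, for $\tau=0,\dots,T$, let:

$$I_\tau=\{v\in[0,\bar v]:\ 0\le h_\tau(v)\le\bar f\}.$$

Each $I_\tau$ is a closed interval or is empty.

**Lemma 3.** *For every feasible offer $(v,f)$ there is a $\tau$ with $v\in I_\tau$ such that replacing $f$ by $h_\tau(v)$ decreases none of the values $E_t$ and $O_t$.*

*Proof.* Let $f'=h_\tau(v)$ be the smallest of $h_0(v),\dots,h_T(v)$ that is at least $f$. Then $f\le f'\le\bar f$, so $v\in I_\tau$. If $f'=f$ there is nothing to prove.

Otherwise each hour satisfies either $h_t(v)<f$ or $h_t(v)\ge f'>f$. In the first case both values remain zero. In the second case they start at $e_t(v)$ and $o_t(v)+f$. By (8), they end no lower than $e_t(v)$ and $o_t(v)+f'$. $\square$

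Profit can jump along a curve, so we store values at breakpoints separately. A *table* for a function on a closed interval consists of a sorted list of points that includes the endpoints, the value at each listed point, and an affine formula on each open interval between consecutive points. Its *size* is the number of points.

The sum or maximum of two tables is found by merging, in time linear in their sizes. A sum needs no new points, and a maximum needs at most one new point in each interval.

**Algorithm 1** Solution Technique for (6)

1. Build $\mathcal L_0,\dots,\mathcal L_n$.
2. For each $t\in\mathcal T$, compute $C(D_t)$ and $\mathcal O_t$, and tabulate $h_t$, $e_t$, and $o_t$ on $[0,\bar v]$.
3. **for** $\tau=0,\dots,T$ with $I_\tau\ne\emptyset$ **do**
4. &emsp;For each $t\in\mathcal T$, tabulate $E_t(v,h_\tau(v))$ and $O_t(v,h_\tau(v))$ on $I_\tau$ using (8).
5. &emsp;Tabulate $\Pi(v,h_\tau(v))$ using (9), adding tables along a balanced binary tree.
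6. &emsp;Record the offer $(v,h_\tau(v))$ at the best listed point.
7. **end for**
8. Return the best recorded offer.

Lines 1 and 2 do all of the work that involves the rivals. The loop then optimizes along one curve at a time. No linear or integer optimization solver is needed.

**Theorem 1.** *Under Assumptions 1–4, Algorithm 1 returns an optimal solution of (6), with or without make-whole payments. The number of arithmetic operations and comparisons is:*

$$O\Big(T\sum_{j=0}^n|\mathcal L_j|+|\mathcal L_n|\,T^2\log 2T\Big).\tag{10}$$

*If all units have the same capacity, this can be reduced to $O(n^2+T^2\log 2T)$. For rational data, every number computed has length polynomial in the input length.*

*Proof.* By Lemma 3 it suffices to search the curves. By Proposition 1 and (9), profit is upper semicontinuous along each curve. On an open interval of its table it is affine, so its supremum there is a limit at an endpoint. That limit does not exceed the value at the endpoint. Hence a listed point is optimal on each curve, and the returned offer is optimal.

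For the operation count, let $m_t=|\mathcal O_t|\le|\mathcal L_n|+1$, $m_0=1$, and $m=\sum_{t\in\mathcal T}m_t$. By Lemma 2, building the lists and evaluating (7) at most twice per hour accounts for the first term of (10).

The options of an hour have distinct outputs and are already sorted by output. Thus their lower envelope $\phi_t$ on $\mathbb R$ takes $O(m_t)$ operations. Between breakpoints its minimizer is unique.

At a breakpoint, only the minimizers with the smallest and largest outputs matter, and these are the two adjacent pieces. To see this, note that any other minimizer is a partial option and contributes $(v-c^v)x-c^f$. This expression is affine in $x$, and each of the two extreme options contributes at least its own value of the expression. The only other possible breakpoint of $e_t$ is at $v=p$ for the full option. Hence the tables in Line 2 have size $O(m_t)$ and take $O(m_t)$ operations.

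Now fix $\tau$. If $h_t$ is finite, $h_t-h_\tau$ has $O(m_t+m_\tau)$ affine pieces, each of which vanishes identically or has at most one zero. If $h_t\equiv\infty$, the first case of (8) always applies. Either way, the hour-$t$ tables in Line 4 have size $O(m_t+m_\tau)$ and take as many operations.

Line 5 has $O(\log 2T)$ rounds of merging, each costing $O(m+Tm_\tau)$. Summing over $\tau$ gives $O(Tm\log 2T)$ for the loop, which proves (10).

If all capacities equal $K$, then $|\mathcal L_j|\le j+1$ and $m_t\le2$. Index each list by $w/K$. Only one multiple $w$ of $K$ satisfies $0<y-w\le K$, so (7) takes $O(n)$ operations. The total is $O(n^2+nT+T^2\log 2T)$, and $nT\le n^2+T^2$.

Finally, each affine coefficient is a signed sum of polynomially many products of at most two input numbers. Each listed point solves a linear equation with such coefficients, and each stored value is such an affine function evaluated at a listed point. All of these have polynomial length. $\square$

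### 4.2. Unequal Capacities

We use one published result, due to Beier et al. (2007), in the form given by Röglin (2020). Suppose that $j\ge1$ items have arbitrary non-negative values. Suppose that their weights are drawn independently and uniformly from subintervals of $[0,1]$ of length $1/\varphi$. Then the expected number of subsets that are Pareto optimal for high value and low weight is $O(j^2\varphi)$.

**Corollary 1.** *Algorithm 1 uses $O(WT(n+T\log 2T))$ operations, where $W$ can be chosen as follows.*

*(a) If the rivals have $k$ distinct capacities, $W=(1+n/k)^k$.*

*(b) If the rivals' capacities are integers that do not exceed $\bar K$, $W=n\bar K+1$.*

*(c) Let the capacities be arbitrary. Suppose that each $f_j$ is drawn independently and uniformly from an interval of length $\delta$ in $[0,\infty)$ and is then revealed to firm $i$. If $a_j\le\bar a$ for all $j$ and all outcomes, the bound holds in expectation with $W=n^2\bar a/\delta$.*

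*Proof.* A list has at most one pair for each subset sum of the capacities, which gives (b). If the $k$ capacities occur $n_1,\dots,n_k$ times, there are at most $\prod_l(n_l+1)\le(1+n/k)^k$ subset sums, which gives (a).

For (c), give rival $j$ the value $K_j$ and the weight $a_j/\bar a$. Almost surely distinct sets have distinct weights, so the efficient sets are the Pareto-optimal ones. The cited result gives $\mathbb E|\mathcal L_j|=O(n^2\bar a/\delta)$, and (10) is linear in the list lengths. $\square$

### 4.3. Uncertain Rivals and Demand

Replace Assumption 4 with a finite set $\Omega$ of scenarios that have known probabilities. Each scenario has its own demands and its own capacities and offers for the $n$ rivals. The firm submits one offer. The market is then cleared and settled in the realized scenario.

**Corollary 2.** *Let $N=|\Omega|T$ and let $W$ bound the length of every list in every scenario. An offer that maximizes expected profit, with or without make-whole payments, can be found in $O(WN(n+N\log 2N))$ operations. If $W$ bounds the expected lengths, this bound holds in expectation.*

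*Proof.* Run Lines 1 and 2 for each scenario. Expected profit is upper semicontinuous in the offer and is non-decreasing in each $E_t$ and $O_t$. Hence Lemma 3, applied to all $N$ scenario-hours together, restricts the search to $N+1$ curves, and a listed point is optimal on each.

On each curve, form (9) within each scenario, multiply by the scenario's probability, and add the results along a balanced tree. There are $O(\log 2N)$ rounds of merging, and only one of them takes maxima. The count in Theorem 1 therefore applies with $N$ in place of $T$. It is again linear in the list lengths. $\square$

## 5. Centrally Committed Market with Coupled Hours

We now require the commitments to lie in an arbitrary set $\mathcal U\subseteq\{0,1\}^{\mathcal G\times\mathcal T}$. This set can express minimum up- and down-times, for example. We also replace the rivals' fixed-cost terms by an arbitrary function $F(u)$, which can include their start-up offers. Neither $\mathcal U$ nor $F$ depends on firm $i$'s offer.

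Firm $i$ has a true start-up cost $c^s$ and submits a start-up offer $s$. Its cost vector is $c=(c^v,c^f,c^s)$ and its offer is:

$$b=(v,f,s)\in\mathcal B=[0,\bar v]\times[0,\bar f]\times[0,\bar s].$$

Given its initial status $u_{i,0}$, its total energy, online hours, and number of starts are:

$$q(x,u)=\Big(\sum_tx_{i,t},\ \sum_tu_{i,t},\ \sum_t\max\{0,u_{i,t}-u_{i,t-1}\}\Big).$$

The MO's problem, which we assume to be feasible, is:

$$V(b)=\min\Big\{b\cdot q(x,u)+F(u)+\sum_t\sum_{j=1}^nv_jx_{j,t}:\ (2),\ (3),\ u\in\mathcal U\Big\}.\tag{11}$$

The profits become $\pi^E=\sum_t\eta_tx_{i,t}-c\cdot q$ and $\pi^O=(b-c)\cdot q$. Assumptions 1–4 remain in force. Lemma 1 still applies, because the hours separate once the commitments are fixed.

Unit commitment with coupled hours is itself strongly NP-hard (Bendotti et al., 2019). We therefore count how often the market must be cleared. A *market evaluation* takes an offer and returns the solution selected under Assumption 3. It includes tie-breaking, which in general requires a second optimization over the least-cost solutions. By Lemma 1, we may convert the returned solution into a basic one.

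Each solution has an affine *cost function* $\ell(b)=a+b\cdot q$, where $a$ is the rivals' cost. Since $V$ is the minimum of the cost functions of the basic solutions, the set:

$$\mathcal H=\{(b,z):\ b\in\mathcal B,\ z\le V(b)\}$$

is a polyhedron. Call $b$ a *corner* if $(b,V(b))$ is a vertex of $\mathcal H$.

**Lemma 4.** *Some corner is an optimal offer, with or without make-whole payments.*

*Proof.* Take any offer $b$, its selected solution $(x,u)$, and that solution's cost function $\ell$. The inequality $z\le\ell(b')$ is valid for all $(b',z)\in\mathcal H$. It defines a bounded face that contains $(b,V(b))$. Thus $b$ is a convex combination of corners at which $(x,u)$ is still optimal.

Hold $(x,u)$ fixed. Let $p_t$ be the highest energy offer of a producing rival in hour $t$, or zero if there is none. Then $\eta_tx_{i,t}=\max\{v,p_t\}x_{i,t}$. Hence $\pi^E$ and $\max\{\pi^E,\pi^O\}$ are convex in the offer, and $(x,u)$ earns at least as much at one of these corners as at $b$. The solution selected at that corner earns no less. There are finitely many corners, so the best one is optimal. $\square$

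We count corners by volume. The argument uses the duality between price space and subdivisions of the lattice of quantities, which Baldwin and Klemperer (2019) develop for markets with indivisible goods.

**Lemma 5.** *If all capacities and demands are integers, there are $O(K_iT^3)$ corners.*

*Proof.* Basic solutions now have integer outputs. Their vectors $q$ are therefore integer points of the box $\mathcal Q=[0,K_iT]\times[0,T]^2$.

Every corner lies in the relative interior of one of the at most 27 faces of $\mathcal B$. A face of dimension zero holds one corner. Fix any other face and let $J$ be its set of free coordinates. For a corner $b$ in its relative interior, let $\Delta_b\subset\mathbb R^J$ be the convex hull of the projections $q_J$ of the basic solutions that are optimal at $b$.

The polytope $\Delta_b$ has full dimension. Otherwise some non-zero direction within the face would have the same inner product with all of these vectors. Then $V$ would be affine on a short segment centered at $b$, and $b$ would not be a corner. Since $\Delta_b$ has integer vertices, its volume is at least $1/|J|!\ge1/6$.

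Let $b'$ be another corner in the relative interior of the same face. If $q$ and $q'$ belong to solutions that are optimal at $b$ and $b'$, adding the two optimality inequalities gives:

$$(b-b')\cdot q\le(b-b')\cdot q'.$$

The vector $b-b'$ is non-zero and is supported on $J$. Thus a hyperplane separates $\Delta_b$ from $\Delta_{b'}$, and their interiors are disjoint. All of these polytopes lie in the projection of $\mathcal Q$, whose volume is at most $K_iT^3$. The relative interior of the face therefore holds at most $6K_iT^3$ corners. $\square$

We find the corners by outer approximation. This technique goes back to Eisner and Severance (1976) for one parameter, and Ehrgott et al. (2012) give a multi-dimensional form. For a non-empty set $\mathcal A$ of cost functions, define:

$$\mathcal H_{\mathcal A}=\{(b,z):\ b\in\mathcal B,\ z\le\ell(b)\ \ \forall\ell\in\mathcal A\}\supseteq\mathcal H.$$

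**Algorithm 2** Solution Technique for Coupled Hours

1. Evaluate the market at $b=0$ and let $\mathcal A$ consist of the returned solution's cost function.
2. **while** $\mathcal H_{\mathcal A}$ has a vertex $(b,z)$ whose offer $b$ has not been evaluated **do**
3. &emsp;Evaluate the market at $b$ and add the returned solution's cost function to $\mathcal A$.
4. **end while**
5. Return the most profitable evaluated offer.

**Theorem 2.** *Suppose that Assumptions 1–4 hold, the market is cleared by (11), and all capacities and demands are integers. Then Algorithm 2 returns an optimal three-part offer, with or without make-whole payments, after $O(K_iT^3)$ market evaluations. Its other work is polynomial in $n$, $T$, $K_i$, and the encoding lengths of the data and of the values of $F$.*

*Proof.* Consider an iteration that selects $(b,z)$. If $z=V(b)$, this point belongs to $\mathcal H$ and is a vertex of a larger polyhedron. Hence $b$ is a corner that has not been evaluated before. By Lemma 5 there are $O(K_iT^3)$ such iterations.

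Otherwise $z>V(b)$, and the returned cost function is not yet in $\mathcal A$. Every function that enters $\mathcal A$ lies above $V$ and touches it, so two such functions with the same gradient coincide. The gradients are integer points of $\mathcal Q$. There are therefore at most $(K_iT+1)(T+1)^2$ iterations of this kind.

At termination, the offer of every vertex $(b,z)$ of $\mathcal H_{\mathcal A}$ has been evaluated, so $z\le V(b)$. The polyhedron $\mathcal H_{\mathcal A}$ is the convex hull of its vertices plus the downward vertical ray. Hence $\mathcal H_{\mathcal A}=\mathcal H$, and every corner has been evaluated. Lemma 4 gives optimality.

The vertices in Line 2 can be listed by solving all systems of four constraints of $\mathcal H_{\mathcal A}$. Their coefficients are caps, integer points of $\mathcal Q$, and rivals' costs of basic solutions. Their lengths thus do not grow over the iterations, and the work is polynomial. $\square$

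The number of evaluations does not depend on the number of rivals or on the form of $\mathcal U$ and $F$. Whenever an evaluation takes polynomial time, the whole problem takes pseudo-polynomial time. The following is one such case.

**Corollary 3.** *In the setting of Theorem 2, suppose that all units begin offline, $\mathcal U$ imposes no restriction, and $F$ consists of the rivals' fixed-cost and start-up offers. Suppose that the rivals fall into a fixed number $k$ of types, with identical capacities and offers within each type. Then an optimal offer can be found in time polynomial in $K_i$ and the input length.*

*Proof.* Let the state in an hour record firm $i$'s status and the number of online units of each type. There are at most $2(1+n/k)^k$ states, and we discard those that cannot serve the hour's demand. By Lemma 1, the state determines the least dispatch cost and the firm's best hourly profits.

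For a given sequence of states, the fewest starts of a type equals the sum of the increases in its count. This is attained by always running its lowest-indexed units. A market evaluation therefore reduces to a shortest-path problem through $T$ layers of states. Path lengths are pairs of as-offered cost and negative profit, compared lexicographically. We solve it once for $\pi^E$ and, with make-whole payments, once more for $\pi^O$. $\square$

## 6. Hardness with Arbitrary Capacities

We return to the uncoupled model of Section 2. The bounds above depend on the number or magnitude of the capacities, or on a random perturbation. The next result shows why.

**Theorem 3.** *For rational data encoded in binary, deciding whether the optimal value of (6) exceeds a given threshold is $\Sigma_2^p$-complete. It remains so in each of the following cases:*

*(a) there are no make-whole payments, $T=1$, and the threshold is zero;*

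*(b) there are make-whole payments and $T=2$.*

*In both cases, hardness holds with integer data, with rivals that can serve the demand without firm $i$, and with rival offers that respect firm $i$'s caps.*

The proof is in the appendix. It has two consequences, unless the polynomial hierarchy collapses.

First, no polynomial-time procedure converts (6) into an equivalent single-level mixed-integer linear problem. Such a conversion would place the decision problem in NP.

Second, no polynomial-time algorithm solves (6), even if market evaluations are free. An evaluation can be carried out in polynomial time with an NP oracle, by binary search over the costs and profits of basic solutions. Such an algorithm would therefore place the problem in $\mathrm P^{\mathrm{NP}}$. In particular, the pseudo-polynomial bounds of Theorem 2 cannot be replaced by bounds that are polynomial in the input length.

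## 7. Numerical Example

We apply Algorithm 1 by hand to the base case of Jiang and Sioshansi (2024). All capacities are 20. The rivals offer $(v_1,f_1)=(4,10)$ and $(v_2,f_2)=(5,10)$. Demands are $D_t=20+r_t$, with $(r_1,r_2,r_3)=(5,14,18)$. Firm $i$ has $c^f=10$ and receives make-whole payments. We take $0\le c^v\le5$ and caps that do not bind.

Lemma 2 gives $C(D_t)=100+5r_t$, and the options are $(r_t,90,0)$ and $(20,10+4r_t,4)$. Thus:

$$h_t(v)=\max\{10+(5-v)r_t,\ \ 90+r_t-20v\}.$$

The three curves bend at $(4,15)$, $(4,24)$, and $(4,28)$, and they meet at $(5,10)$. Comparing these points and the ends of the curves gives the optimal profit:

$$\max\{255-60c^v,\ \ 185-37c^v\}.$$

The first term is earned by the offer $(4,15)$, with the firm at capacity in every hour. The second is earned by $(5,10)$, with the firm partly loaded in every hour. These are the two offers that Jiang and Sioshansi report. Their grid places the switch between $c^v=3.00$ and $c^v=3.25$, and the formula locates it at $c^v=70/23$.

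## 8. Concluding Remarks

The exponential search over output schedules in the equal-capacity model can be replaced by a nearly quadratic search in the plane of offers. The same search handles unequal capacities and finitely many scenarios. With coupled hours and integer capacities and demands, a pseudo-polynomial number of market evaluations suffices. With unrestricted capacities, choosing an offer is harder than clearing the market, unless the polynomial hierarchy collapses.

These are theoretical bounds, and we have not carried out a computational study. Our proofs do not cover transmission constraints, ramping limits, minimum output levels, multi-unit firms, or other tie-breaking rules. We also leave open whether the exponent of $n$ in Corollary 1(a) can be made independent of the number of distinct capacities.

## Appendix A. Proof of Theorem 3

*Membership.* Model (1)–(3) is a special case of (11) with $\bar s=c^s=0$. By Lemma 4, some corner is optimal. A corner solves a linear system of four equations whose coefficients come from caps and basic solutions, so it has polynomial length.

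The optimal value therefore exceeds the threshold exactly when there *exist* an offer of polynomial length and a basic solution whose profit exceeds the threshold, such that *every* basic solution has at least as great an as-offered cost. This is a $\Sigma_2^p$ condition.

*The source problem.* Let $\psi(\alpha,\beta)$ be a Boolean formula, where $\alpha$ has $\nu\ge1$ bits and is read as an integer. Deciding whether some $\alpha$ makes $\psi(\alpha,\beta)$ false for all $\beta$ is $\Sigma_2^p$-complete (Stockmeyer, 1976). Let $M=2^\nu+1$ and:

$$\mathcal Y=\{0,M\}\cup\{\alpha+1:\ \psi(\alpha,\beta)\text{ is true for some }\beta\}.$$

The answer is yes exactly when $\mathcal Y$ has a *gap*, that is, when $\mathcal Y\ne\{0,1,\dots,M\}$.

We build a market in which firm $i$'s possible outputs form a translate of $\mathcal Y$ and the rivals' costs lie on a parabola. A gap then lets the firm charge slightly more before it loses output. Eggermont and Woeginger (2013) use gaps among subset sums to prove $\Sigma_2^p$-hardness, and Carstensen (1983) constructs parametric binary problems with exponentially many breakpoints. Our construction draws on both ideas.

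*Step 1: A pricing problem that detects gaps.* Let $Q=4M^2$ and $\lambda=2Q-1$. Define:

$$\mathcal Y(v)=\arg\min_{y\in\mathcal Y}\big[y^2-(\lambda-v)y\big],\qquad R=\max\{v(Q+y):\ 0\le v\le2Q,\ y\in\mathcal Y(v)\}.$$

We claim that $R>2Q^2$ exactly when $\mathcal Y$ has a gap.

Suppose that there is no gap and that $y\in\mathcal Y(v)$. If $y\ge1$, comparing $y$ with $y-1$ gives $2y-1\le\lambda-v$, or $v\le2(Q-y)$. This inequality also holds for $y=0$, because $v\le2Q$. Hence $v(Q+y)\le2(Q^2-y^2)\le2Q^2$.

Suppose instead that $y'<y$ are consecutive members of $\mathcal Y$ with $y-y'\ge2$. Take $v=\lambda-y-y'$, which lies in $[0,2Q]$. Since:

$$w^2-(\lambda-v)w=(w-y)(w-y')-yy',$$

and no $w\in\mathcal Y$ lies strictly between $y'$ and $y$, we have $y\in\mathcal Y(v)$. Moreover $v\ge2(Q-y)+1$. Therefore:

$$v(Q+y)\ge2Q^2-2y^2+Q+y>2Q^2,$$

because $Q>2M^2\ge2y^2$. This proves the claim.

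*Step 2: One equation that describes $\mathcal Y$.* Build, in polynomial time, a circuit of two-input NAND gates in which every input feeds some gate. Its inputs are $\beta$ and the $\nu+1$ bits of an integer $y$. One wire, the acceptance wire, equals 1 exactly when either $y\in\{0,M\}$, or $1\le y<M$ and $\psi(y-1,\beta)$ is true. Other wires carry the bits of $y^2$.

Introduce a binary variable for each wire and a binary slack variable for each gate. A gate with inputs $z_a,z_b$ and output $z_c$ is correct exactly when its slack $z_e$ can be chosen so that:

$$z_a+z_b+2z_c+z_e=3.$$

Add an equation that sets the acceptance wire to 1. Both sides of every equation are integers between 0 and 5. Multiplying the equations by distinct powers of 6 and adding them therefore gives one equivalent equation:

$$\sum_jA_jz_j=A_0,\tag{A.1}$$

whose coefficients are positive integers of polynomial length.

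Read $y$ and its square from their wires as linear forms $y(z)=\sum_jy_jz_j$ and $g(z)=\sum_jg_jz_j$, with non-negative integer coefficients. Every binary $z$ has $0\le y(z)<2M$. Over the binary solutions of (A.1), the values of $y(z)$ are exactly $\mathcal Y$, and $g(z)=y(z)^2$.

*Step 3: The market.* Let $H=4Q^2$. Let $d=0$ for case (a) and $d=1$ for case (b). The market has the following units.

- Each variable $z_j$ gives a *circuit rival*, with $K_j=6QA_j-y_j$, $v_j=0$, and $f_j=\lambda K_j+g_j$.
- One further rival, the *backup*, has capacity $2Q$, energy offer $2Q$, and fixed-cost offer $H$.
- Firm $i$ has $K_i=2Q$ and $c^v=0$. Its caps are $\bar v=2Q$ and $\bar f=\max_jf_j$.

Set $D_1=6QA_0+Q+d$. In case (b), set $D_2=1$. Each circuit rival has $K_j>4Q$, and so:

$$f_j>4Q\lambda>H+2Q.\tag{A.2}$$

*Step 4: Clearing hour 1.* Let $z$ be the commitments of the circuit rivals. Demand exceeds their committed capacity by:

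$$\xi=6Q\Big(A_0-\sum_jA_jz_j\Big)+Q+d+y(z),$$

where $Q\le Q+d+y(z)<2Q$.

If $\sum_jA_jz_j<A_0$, then $\xi>4Q$, and firm $i$ and the backup cannot cover the shortfall. If $\sum_jA_jz_j>A_0$, then $\xi<-4Q$. By (A.2), the committed fixed-cost offers then total more than:

$$\lambda(D_1+4Q)>\lambda D_1+H+2Q.$$

This is not optimal, because a solution of (A.1) with $y(z)=0$, together with the backup, costs only $\lambda D_1+H+Q+d$. That solution also shows that the rivals can serve hour 1 alone.

Thus every optimal solution satisfies (A.1) and has $\xi=Q+d+y$ for some $y\in\mathcal Y$. Exactly one of firm $i$ and the backup is committed. At least one is needed, since $\xi>0$. If both were committed, firm $i$ could cover $\xi<2Q$ alone at no greater energy cost, saving $H$.

With firm $i$ committed, the least cost for a given $y$ is:

$$\lambda D_1+y^2-(\lambda-v)(Q+d+y)+f.\tag{A.3}$$

With the backup committed, it is (A.3) with $(v,f)$ replaced by $(2Q,H)$. When firm $i$ is committed, the price is $v$ and its energy revenue is $v\xi$. Indeed, it produces exactly $\xi$ if $v>0$, and its energy revenue is zero if $v=0$. We draw two conclusions.

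1. If an optimal solution commits firm $i$, then $y\in\mathcal Y(v)$ and $f+v\xi\le H+2Q\xi$.
2. If $f+v\le H+2Q$, then $f+v\xi\le H+2Q\xi$ for every $\xi\ge1$. Hence each $y\in\mathcal Y(v)$ occurs in an optimal solution that commits firm $i$.

*Step 5: Case (a).* Set $c^f=2Q^2$. The firm earns $v(Q+y)-2Q^2$ if it is committed and zero otherwise. By the first conclusion, a positive profit requires $R>2Q^2$. By the second conclusion with $f=0$ and by Assumption 3, the firm can earn at least $R-2Q^2$. Thus its optimal profit is positive exactly when $\mathcal Y$ has a gap.

*Step 6: Case (b).* Set $c^f=0$. The backup alone serves hour 2 at cost $H+2Q$, so by (A.2) no circuit rival is committed in that hour. As before, exactly one of firm $i$ and the backup is committed. Committing firm $i$ is optimal exactly when $f+v\le H+2Q$.

Whenever the firm is committed, the price is $v$. Its profit with the make-whole payment is therefore $\pi^O$. If it is committed in at most one hour, it earns at most $H+4Q^2=2H$. If it is committed in both hours, it earns:

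$$2f+v(Q+1+y)+v=2(f+v)+v(Q+y)\le2(H+2Q)+R.$$

To attain this bound, take $v$ and $y$ that attain $R$ and set $f=H+2Q-v$. This offer is feasible by (A.2). By the second conclusion of Step 4, some optimal solution commits the firm in both hours with that value of $y$.

The optimal profit is therefore $2(H+2Q)+R$. By Step 1, it exceeds $2(H+2Q)+2Q^2$ exactly when $\mathcal Y$ has a gap. All of the data are integers that can be computed in polynomial time, which completes both reductions. $\square$
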